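# Piecewise-Linear Templates Are Complete for Lipschitz Supermartingales with Bounded Differences in Additive Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completeness theorems for martingale-based methods usually allow arbitrary functions as certificates, whereas synthesis tools search a template. We compare the two for *additive* programs, which have linear guards, bounded additive updates and demonic nondeterminism over unbounded integer or real variables. Our main theorem concerns ranking and ε-repulsing supermartingales that have bounded differences and are Lipschitz at each location. Every such certificate can be replaced by a piecewise-linear one with finitely many pieces, at an arbitrarily small loss.

For finitely branching integer programs with a connected invariant that is a box at each location, we determine exactly when these certificates exist. The conditions are bounds on reachability, with exponential tails, that survive a positive rate of faults. They are therefore semi-decidable. We also treat locally communicating random walks on $\mathbb N^d$ with bounded jumps and finitely many polyhedral regimes. In every dimension, such a walk is geometrically recurrent if and only if it has a piecewise-linear Foster function. Its spectral radius is computable if the probabilities are rational.

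## 1 Introduction

A martingale-based proof about a probabilistic program consists of a function on configurations and a few one-step inequalities. Takisaka, Oyabu, Urabe and Hasuo [19] trace these methods to two principles, order-theoretic fixed points and concentration inequalities. Fixed points explain the completeness of nonnegative repulsing supermartingales (NNRepSupM) and of additive ranking supermartingales (ARnkSupM). Concentration underlies ε-repulsing supermartingales (ε-RepSupM) [7], which need bounded differences. The latter are shown in [19] to be incomplete, but their scope is not determined there.

A second question concerns all these methods. A complete rule supplies *some* certificate, while a tool can only find one that has a finite description. On a compact state space, uniform approximation can connect the two. On an unbounded space it cannot. The Lipschitz function $x\sin\log(1+x)$ deviates linearly, along a sequence of points, from every function with finitely many linear pieces, and a drift inequality tolerates only a constant error.

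```
x := 5; y := 5;
while x + y > 0 {
  if prob(2/5) {
    if x < y { x := x + 1 }
    else if y < x { y := y + 1 }
    else if * { x := x + 1 } else { y := y + 1 } }
  else if prob(1/2) { if x > 0 { x := x - 1 } }
  else { if y > 0 { y := y - 1 } } }
```
**Fig. 1.** An additive program. Arrivals join the shorter queue, and ties are broken nondeterministically.

We address both questions for programs with linear guards and bounded additive updates (Fig. 1). This class contains counter machines, so it is Turing complete. Call a certificate *regular* if it has bounded differences and is Lipschitz at each location. Every linear template with bounded differences is regular, but a regular certificate need not even be computable.

**Table 1.** Scope of the certificates on counter pCFGs (Def. 2.3).

| certificate | what it characterizes | piecewise-linear suffices? |
|---|---|---|
| regular ε-RepSupM, negative initially (§4) | at some fault rate, the reachability probability is below 1 and late arrivals are exponentially rare | yes |
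| regular U-ARnkSupM (§5) | at some fault rate, the reaching time has an exponential tail | yes |
| ε-RepSupM with bounded differences only | not characterized here | no (Prop. 4.5) |

The contributions are as follows.

- **Completeness of templates** (Thm. 3.3). For additive programs over $\mathbb Z$ or $\mathbb R$, piecewise-linear certificates prove whatever regular ones prove, up to an arbitrarily small loss. We do not approximate the given certificate. We construct a function whose increments are close to *averages* of its increments, taken at configurations that satisfy the same guards.
- **Converse theorems** (Thms. 4.3 and 5.1). We establish the characterizations in Table 1. They show that regular ε-RepSupMs also come from a least fixed point, namely that of a γ-scaled operator with $\gamma>1$.
- **Random walks in an orthant** (Thm. 6.2). Under local communication, piecewise-linear Foster functions characterize geometric recurrence in every dimension.

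Definitions are in §2 and the main theorem is in §3. It is applied in §4–6. Related work and open questions follow in §7–8. The two technical proofs are given in full in the appendices.

## 2 Preliminaries

We write $|x|$ for the $\ell_1$-norm and $\mathrm{Lip}(f)$ for the Lipschitz constant in that norm. The operations $\wedge,\vee$ are componentwise minimum and maximum. A set is *polyhedral* if it is a finite Boolean combination of inequalities $a\cdot x\ge b$ with $a\in\mathbb Z^d$ and $b\in\mathbb Q$.

A function on $\mathbb R^d$ or on an orthant is *piecewise linear* (PL) if it is continuous, and is affine with rational coefficients on each of finitely many rational polyhedra covering its domain. PL functions are Lipschitz and closed under composition.

### 2.1 Additive pCFGs

We present probabilistic control flow graphs (pCFGs) by guarded commands.

**Definition 2.1 (additive pCFG).** Let $D\in\{\mathbb Z,\mathbb R\}$. An *additive pCFG* $\Gamma$ has a finite set $L$ of locations, an initial configuration $c_{\rm init}\in L\times D^d$, and a set of *commands* $(l,g,\mu)$. Here $l\in L$, the guard $g$ is polyhedral, and $\mu$ is a Borel distribution on $L\times D^d$. Only finitely many guards occur, and the supports of all the $\mu$ lie in one bounded set.

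The command is *enabled* at $(l,x)$ if $x\in g$. Each $(l',v)\in\operatorname{supp}\mu$ is then a *move* at $(l,x)$, and $(l',x+v)$ is a *successor*.

We fix an *invariant* $I\ni c_{\rm init}$, closed under successors, and a *target* $C\subseteq I$. At each location, both consist of the points of $D^d$ in a polyhedral set. Runs stop in $C$: some command is enabled at $c\in I$ if and only if $c\notin C$. A scheduler chooses among the enabled commands. On $I\setminus C$ the *nexttime* operation is
$$\overline{\mathbb X}\eta(l,x)=\sup_{(l,g,\mu):\,x\in g}\int\eta(l',x+v)\,d\mu(l',v).$$

### 2.2 Supermartingales

The first three notions below are those of [5,7,19].

**Definition 2.2.** A Borel function $\eta\colon I\to\mathbb R$ is

- an *ε-RepSupM*, for $\varepsilon>0$, if $\eta\ge0$ on $C$ and $\overline{\mathbb X}\eta\le\eta-\varepsilon$ on $I\setminus C$;
- a *U-ARnkSupM* if $\eta\ge0$ on $I$ and $\overline{\mathbb X}\eta\le\eta-1$ on $I\setminus C$;
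- a *U-NNRepSupM* if $\eta\ge0$ on $I$, $\eta\ge1$ on $C$, and $\overline{\mathbb X}\eta\le\eta$ on $I\setminus C$.

It has *κ-bounded differences* if $|\eta(c)-\eta(c')|\le\kappa$ whenever $c'$ is a successor of $c\in I$. It is *regular* if it has bounded differences and each $\eta(l,\cdot)$ is Lipschitz. It is *PL* if each $\eta(l,\cdot)$ is the restriction of a PL function.

The converse theorems use the following subclass. Two configurations in $I$ are *adjacent* if one is a successor of the other, or if they share a location and their valuations are at distance at most 1.

**Definition 2.3 (counter pCFG).** An additive pCFG is a *counter pCFG* if:

- $D=\mathbb Z$, and there are finitely many commands, all with rational probabilities;
- at each location, $I$ is a product of finite or infinite integer intervals;
- $C\ne\emptyset$, and $I$ is connected under adjacency.

For a counter pCFG, $\eta$ is regular exactly when its differences across adjacent pairs are bounded. We write $\overline{\mathbb P}^{\rm reach}_C(c)$ for the supremum, over schedulers, of the probability of reaching $C$ from $c$.

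## 3 Piecewise-Linear Supermartingales

The central construction takes place on the orthant $O=\mathbb R_{\ge0}^n$. Points $x,y$ with $x\wedge B=y\wedge B$ cannot be distinguished by comparing coordinates with constants below $B$.

**Lemma 3.1 (compression of scales).** *Let $n\ge0$, let $W\ge1$ be an integer, and let $B\ge W$ and $\delta>0$. There are finitely many points $q\in O$ and PL functions $\Phi_q$ with $\Phi_q(0)=0$, and for each $x\in O$ a random point $Y_x\in O$ and a random number $s_x\in(0,1]$, with the following properties.*

*We have $Y_x\wedge B=x\wedge B$, all $Y_x$ lie in one bounded set, and either $s_x=1$ or $s_x|x|\ge B$. For every Lipschitz $f\colon O\to\mathbb R$ with $f(0)=0$, the function $Tf=\sum_qf(q)\Phi_q$ satisfies*
$$\bigl|Tf(x+v)-Tf(x)-\mathbb E[f(Y_x+v)-f(Y_x)]\bigr|\le\delta\,\mathrm{Lip}(f)\tag{1}$$
*whenever $|v|\le W$ and $x+v\in O$. It also satisfies*
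$$\bigl|Tf(x)-\mathbb E[f(s_xx)/s_x]\bigr|\le\delta\,\mathrm{Lip}(f)\,(|x|+1).\tag{2}$$

The proof is in Appendix A. A random threshold divides the coordinates into large and small ones. The large ones are shrunk into a fixed box, and the resulting value is scaled back up. The small ones are treated recursively. A coordinate that crosses the threshold causes an error, but this is rare because the logarithm of the threshold is spread over a long interval.

Appendix B embeds any additive pCFG into an orthant and deduces the following.

**Proposition 3.2 (transfer).** *Let $\Gamma$ be an additive pCFG, let $Z$ be $C$ or $I$, and let $\eta$ be regular with $\eta\ge0$ on $Z$. For each $\delta>0$ there is a PL function $\eta'$ such that:*

1. *$\eta'\ge0$ on $Z$, and $|\eta'(c_{\rm init})-\eta(c_{\rm init})|\le\delta$.*
2. *For each $(l,x)\in I$ there is a random $(l,\hat x)\in I$, with the same enabled commands, such that every move $(l',v)$ at $(l,x)$ satisfies*
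$$\bigl|\eta'(l',x+v)-\eta'(l,x)-\mathbb E[\eta(l',\hat x+v)-\eta(l,\hat x)]\bigr|\le\delta.\tag{3}$$

One random configuration serves all moves at once. Convex constraints on the increments therefore pass from $\eta$ to $\eta'$, up to $\delta$.

**Theorem 3.3 (completeness of PL templates).** *Let $\Gamma$ be an additive pCFG, let $\eta$ be regular with κ-bounded differences, and let $\delta>0$. In each case below there is a PL function $\eta'$ with $(\kappa+\delta)$-bounded differences and $\eta'(c_{\rm init})\le\eta(c_{\rm init})+\delta$ that has the stated property.*

1. *If $\eta$ is an ε-RepSupM and $\delta<\varepsilon$, then $\eta'$ is an $(\varepsilon-\delta)$-RepSupM.*
2. *If $\eta$ is a U-ARnkSupM, then so is $\eta'$.*
3. *If $\eta\ge0$ on $C$ and $\overline{\mathbb X}e^{\eta}\le re^{\eta}$ on $I\setminus C$, then $\eta'\ge0$ on $C$ and $\overline{\mathbb X}e^{\eta'}\le re^{\delta}e^{\eta'}$ on $I\setminus C$.*

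*Proof.* Apply Prop. 3.2, with $Z=I$ in case 2 and $Z=C$ otherwise. The bound on differences follows from (3). Fix a command $(l,g,\mu)$ enabled at $(l,x)$. It is also enabled at $(l,\hat x)$.

Integrating (3) against $\mu$ and exchanging the two integrals proves case 1. For case 2, do the same with a small rational $\delta'$ in place of $\delta$, and divide the result by $1-\delta'$. For case 3, Jensen's inequality gives
$$\int e^{\eta'(l',x+v)-\eta'(l,x)}d\mu\le e^{\delta}\,\mathbb E\int e^{\eta(l',\hat x+v)-\eta(l,\hat x)}d\mu\le re^{\delta}.\qquad\square$$

## 4 ε-Decreasing Repulsing Supermartingales (ε-RepSupM)

In this section and the next, $\Gamma$ is a counter pCFG.

**Definition 4.1 (faulty execution).** Let $\theta\in(0,1)$. Each step of $\Gamma^\theta$ is a *fault* with probability $\theta$, in which case the scheduler picks any adjacent configuration. Otherwise the run ends if it is in $C$, and executes an enabled command if it is not. Let $\tau\in\mathbb N\cup\{\infty\}$ be the number of the step at which the run ends.

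For $V\colon I\to[0,\infty]$, define
$$F_\theta V(c)=\theta\max_{c'\text{ adjacent to }c}V(c')+(1-\theta)\cdot\begin{cases}1&(c\in C),\\ \overline{\mathbb X}V(c)&(c\notin C).\end{cases}$$
Suprema of probabilities and expectations below range over the schedulers of $\Gamma^\theta$. Runs start at $c_{\rm init}$ unless a subscript says otherwise.

**Proposition 4.2.**

1. *For $\gamma>1$, the least fixed point of $\gamma F_\theta$ is $V_{\theta,\gamma}(c)=\sup\mathbb E_c[\gamma^\tau;\tau<\infty]$. Its least fixed point above $\mathbf 1$ is $c\mapsto\sup\mathbb E_c[\gamma^\tau]$.*
2. *Suppose $\gamma>1$, $\gamma F_\theta V\le V$ and $V(c_{\rm init})<\infty$. Then $\log V$ is finite and regular, and it is nonnegative on $C$. On $I\setminus C$ we have $\overline{\mathbb X}V\le V/\gamma$ and $\overline{\mathbb X}\log V\le\log V-\log\gamma$.*
3. *Let $\eta$ be a regular ε-RepSupM with $\inf_C\eta>0$. There are $\lambda,\theta_0>0$ and $\gamma_0>1$ such that $\gamma_0F_\theta e^{\lambda\eta}\le e^{\lambda\eta}$ for all $\theta\le\theta_0$.*

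*Proof.* 1. Induction on $k$ gives
$$(\gamma F_\theta)^k\mathbf 0=\sup\mathbb E[\gamma^\tau;\tau\le k],\qquad(\gamma F_\theta)^k\mathbf 1=\sup\mathbb E[\gamma^{\tau\wedge k}],$$
as functions of the starting configuration. Both sequences increase. Since branching is finite, $F_\theta$ is ω-continuous, and Kleene's theorem applies.

2\. For adjacent $c,c'$ we have $V(c)\ge\theta V(c')$. By connectedness, $V$ is finite everywhere. On $C$ we have $V\ge\theta V+1-\theta$, so $V\ge1$ there. Connectedness then gives $V>0$ everywhere, and $\log V$ changes by at most $\log(1/\theta)$ across adjacent pairs. Successors are adjacent, so $F_\theta V\ge\overline{\mathbb X}V$ off $C$. This gives the first inequality, and Jensen's inequality gives the second.

3\. Let $\kappa\ge\varepsilon$ bound the differences of $\eta$ across adjacent pairs. Put $\lambda=\varepsilon/(2\kappa^2)$ and $V=e^{\lambda\eta}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
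$$\overline{\mathbb X}V\le(1-\lambda\varepsilon/2)\,V\quad\text{on }I\setminus C.\tag{4}$$
On $C$ we have $1\le e^{-\lambda\inf_C\eta}V$. Hence $F_\theta V\le(\theta e^{\lambda\kappa}+r)V$ for some $r<1$ independent of $\theta$. Take $\theta_0$ small. $\square$

**Theorem 4.3 (converse theorem for ε-RepSupM).** *For a counter pCFG the following are equivalent.*

- *(a) For some $\theta\in(0,1)$, we have $\sup\mathbb P(\tau<\infty)<1$, and $\sup\mathbb P(\tau=k)$ decays exponentially in $k$.*
- *(b) For some $\varepsilon>0$ there is a regular ε-RepSupM with $\eta(c_{\rm init})<0$.*
- *(c) For some $\varepsilon>0$ there is a PL ε-RepSupM with bounded differences and $\eta(c_{\rm init})<0$.*

*Proof.* (a)⇒(b). Suppose $\sup\mathbb P(\tau=k)\le Ar^k$ with $r<1$. Then
$$V_{\theta,\gamma}(c_{\rm init})\le\sup\mathbb P(\tau<\infty)+\sum_k(\gamma^k-1)Ar^k,$$
which is below 1 for $\gamma$ close to 1. By Prop. 4.2, $\log V_{\theta,\gamma}$ is the required certificate.

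(b)⇒(a). Add a positive constant to $\eta$, keeping $\eta(c_{\rm init})<0$. Prop. 4.2 and the Knaster–Tarski theorem give $V_{\theta,\gamma_0}(c_{\rm init})\le e^{\lambda\eta(c_{\rm init})}<1$ for all $\theta\le\theta_0$. For these $\theta$,
$$\sup\mathbb P(\tau<\infty)<1\quad\text{and}\quad\sup\mathbb P(\tau=k)\le\gamma_0^{-k}.\tag{5}$$

(b)⇒(c) is Thm. 3.3, and (c)⇒(b) is immediate. $\square$

These conditions also give exact information about the program without faults.

**Corollary 4.4.** *The conditions of Thm. 4.3 are semi-decidable. When they hold, $\overline{\mathbb P}^{\rm reach}_C(c_{\rm init})$ can be computed to any precision, and*
$$\overline{\mathbb P}^{\rm reach}_C(c_{\rm init})=\inf\{e^{\eta(c_{\rm init})}\mid\eta\text{ is PL and }e^\eta\text{ is a U-NNRepSupM}\}.$$

*Proof.* For a given PL function and rational $\varepsilon,\kappa$, the requirements in (c) form a sentence of Presburger arithmetic. We enumerate all candidates.

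Once one is found, (4) gives a known $r<1$ such that $\Gamma$ first reaches $C$ at step $k$ with probability at most $r^k$, under every scheduler. The optimal probability of reaching $C$ within $k$ steps is computable, and it is within $r^k/(1-r)$ of the true value.

Every U-NNRepSupM bounds $\overline{\mathbb P}^{\rm reach}_C$ from above, by induction on the horizon. Conversely, let $\theta\le\theta_0$ and $1<\gamma\le\sqrt{\gamma_0}$. A fault occurs within $k$ steps with probability at most $k\theta$. By (5),
$$V_{\theta,\gamma}(c_{\rm init})\le\gamma^k\bigl(\overline{\mathbb P}^{\rm reach}_C(c_{\rm init})+k\theta\bigr)+\sum_{j>k}\gamma_0^{-j/2}.$$
Choose $k$ large, and then $\theta$ and $\gamma-1$ small. By Prop. 4.2(2), case 3 of Thm. 3.3 applies to $\log V_{\theta,\gamma}$ with $r=1/\gamma$. Use it with a small $\delta\le\log\gamma$. $\square$

**Proposition 4.5.** *Thm. 3.3(1) fails without the Lipschitz hypothesis.*

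*Proof.* Equip a deterministic two-counter machine with a step counter $t$. Let $I=L\times\mathbb N^3$, and let $C$ be the set of halting configurations. Put $\eta(c)=-1-t$ if the run from $c$ never halts, and otherwise let $\eta(c)$ be the number of remaining steps. This is a 1-RepSupM with 1-bounded differences. It is negative at $c_{\rm init}$ if the machine does not halt.

By (4), every ε-RepSupM with bounded differences and a negative initial value proves that the machine does not halt. If PL ones always sufficed, non-halting would be semi-decidable. $\square$

The same argument excludes every other effectively checkable family of templates. It also applies to U-NNRepSupMs, by taking the indicator of the configurations that eventually halt.

## 5 Additive Ranking Supermartingales (ARnkSupM)

Ranking supermartingales with bounded differences are known to give exponential tail bounds [6,14]. In the presence of faults the converse holds, and the certificate can be taken to be PL.

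**Theorem 5.1 (converse theorem for ARnkSupM).** *For a counter pCFG the following are equivalent, and they are semi-decidable.*

- *(a) For some $\theta\in(0,1)$, $\sup\mathbb P(\tau>k)$ decays exponentially in $k$.*
- *(b) There is a regular U-ARnkSupM.*
- *(c) There is a PL U-ARnkSupM with bounded differences.*

*Proof.* Under (a), the function $V(c)=\sup\mathbb E_c[\gamma^\tau]\ge1$ is finite at $c_{\rm init}$ for some $\gamma>1$. By Prop. 4.2, $\log V/\log\gamma$ satisfies (b).

Under (b), apply Prop. 4.2(3) to $\eta+1$. This gives a finite pre-fixed point of $\gamma_0F_{\theta_0}$ above $\mathbf 1$. Hence $\sup\mathbb E[\gamma_0^\tau]<\infty$, and (a) follows by Markov's inequality.

Thm. 3.3 gives the equivalence with (c). Semi-decidability follows as in Cor. 4.4. $\square$

## 6 Random Walks in an Orthant

If a process can already move in every direction, neither faults nor a Lipschitz hypothesis are needed.

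**Definition 6.1.** A *polyhedral walk* is a Markov chain $P$ on $\mathbb N^d$ with bounded jumps, whose jump distribution is constant on each part of a finite polyhedral partition. It is *locally communicating* if there is $\ell$ such that, whenever $|x-x'|=1$, the chain can go from $x$ to $x'$ in at most $\ell$ steps. It is *geometrically recurrent* if the return time to the origin has a finite exponential moment.

For irreducible aperiodic chains, geometric recurrence is equivalent to geometric ergodicity [17, Ch. 15].

**Theorem 6.2.** *Let $P$ be a locally communicating polyhedral walk.*

1. *$P$ is geometrically recurrent if and only if there is a PL function $\eta$ with $\eta\ge0$ on $\mathbb N^d$ and $P\eta\le\eta-1$ on $\mathbb N^d\setminus\{0\}$.*
2. *The spectral radius $\varrho=\limsup_kP^k(0,0)^{1/k}$ satisfies*
$$\varrho=\inf_{\eta\ \mathrm{PL}}\ \sup_{x\in\mathbb N^d}\ \sum_yP(x,y)\,e^{\eta(y)-\eta(x)}.$$
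3. *For rational probabilities, geometric recurrence is semi-decidable and $\varrho$ can be computed to any precision.*

*Proof.* Regard $P$ as an additive pCFG with one location. Let $p>0$ be its least positive transition probability.

1\. Sufficiency follows from (4). For necessity, let $\tau_0$ be the hitting time of the origin. By irreducibility, there is $\gamma>1$ such that $V(x)=\mathbb E_x[\gamma^{\tau_0}]$ is finite for all $x$. We have $V\ge1$, and $PV=V/\gamma$ off the origin.

For all but finitely many pairs of neighbors $x,x'$, a path of length at most $\ell$ from $x$ to $x'$ avoids the origin. For these pairs $V(x)\ge p^\ell V(x')$. Thus $\log V$ is Lipschitz, and it has bounded differences because jumps are bounded. Apply Thm. 3.3(2) to $\log V/\log\gamma$, with $C=\{0\}$.

2\. If $PV\le rV$ for a positive $V$, then $P^k(0,0)\le r^k$, so $\varrho\le r$.

Conversely, let $r>\varrho$ and $V(x)=\sum_kr^{-k}P^k(x,0)$. By irreducibility $V$ is finite and positive, and $PV\le rV$. A path of length $j\le\ell$ from $x$ to a neighbor $x'$ gives $p^jV(x')\le r^jV(x)$. Hence $\log V$ is regular. Apply Thm. 3.3(3) with $C=\emptyset$.

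3\. The first claim follows from part 1 and Presburger arithmetic. On $\mathbb N^d$, the increments of a PL function along jumps are bounded rationals with a common denominator. Only finitely many combinations of a regime and a vector of increments occur, and Presburger arithmetic lists them. Each supremum in part 2 is therefore a computable real, so $\varrho$ can be approximated from above. By supermultiplicativity, $\varrho=\sup_kP^k(0,0)^{1/k}$, which approximates it from below. $\square$

## 7 Related Work

Ranking supermartingales were introduced for programs in [5], and ε-RepSupMs in [7]. The fixed-point view used here, including scaling by $\gamma<1$, is from [19]. Passing between additive and multiplicative drift by exponentials and logarithms is classical [14,17], and exponential templates for programs appear in [20]. Prop. 4.2 is an instance of these ideas. The new ingredients are Lem. 3.1 and Prop. 3.2.

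Complete rules are now known for almost-sure termination [16] and for ω-regular properties [1], with certificates that range over general functions. Polynomial templates can be incomplete on unbounded spaces [15], while Xue [21] obtains polynomial converse theorems under compactness assumptions. PL templates are synthesized in [3], with completeness for finite-state programs. Linear termination time is decidable for classes of probabilistic vector addition systems [4], which cannot branch on their counters. We know of no earlier result that reduces arbitrary Lipschitz certificates with bounded differences to PL ones for unbounded counter programs with tests.

The idea that robustness under perturbations yields semi-decidability is familiar from hybrid systems and perturbed Turing machines [2].

In queueing theory, PL test functions are a standard sufficient criterion [9]. Fayolle, Malyshev and Menshikov [12] construct almost linear Lyapunov functions for orthant walks in low dimensions, and under further conditions in higher ones. Dupuis and Williams [11] construct smooth homogeneous Lyapunov functions for reflected Brownian motions from stable fluid paths. These are the closest precedents for Thm. 6.2(1). Local communication is a condition of the kind used by Dupuis and Ellis [10]. Without it, Gamarnik [13] showed that stability of orthant walks is undecidable.

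Averaging over dilations, used in Appendix A, goes back at least to Rosier's construction of homogeneous Lyapunov functions [18]. Logarithmic cut-offs are a standard device in analysis. The added difficulty here is that dilation is not a symmetry of the program, because small coordinates must be preserved exactly.

## 8 Conclusions and Future Work

For additive programs, piecewise-linear functions are as strong as arbitrary regular ranking and repulsing supermartingales, up to an arbitrarily small loss. For counter pCFGs, these certificates characterize exponential bounds that tolerate faults. So although the ε-RepSupM method is incomplete, its Lipschitz part admits a complete search, which is impossible for unrestricted NNRepSupMs.

We prove semi-decidability, not decidability, and give no useful bound on the number of pieces. The proof uses the convexity of $\overline{\mathbb X}$, so it does not cover the lower variants of [19]. It also does not cover general affine assignments. Whether Thm. 3.3 extends in either direction is left open.

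## References

1. Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete ω-regular supermartingale certificates. arXiv:2605.21134 (2026)
2. Asarin, E., Bouajjani, A.: Perturbed Turing machines and hybrid systems. LICS (2001)
3. Batz, K., Chen, M., Junges, S., Kaminski, B.L., Katoen, J.-P., Matheja, C.: Probabilistic program verification via inductive synthesis of inductive invariants. TACAS (2023)
4. Brázdil, T., Chatterjee, K., Kučera, A., Novotný, P., Velan, D.: Deciding fast termination for probabilistic VASS with nondeterminism. ATVA (2019)
5. Chakarov, A., Sankaranarayanan, S.: Probabilistic program analysis with martingales. CAV (2013)
6. Chatterjee, K., Fu, H., Novotný, P., Hasheminezhad, R.: Algorithmic analysis of qualitative and quantitative termination problems for affine probabilistic programs. POPL (2016)
7. Chatterjee, K., Novotný, P., Žikelić, Đ.: Stochastic invariants for probabilistic termination. POPL (2017)
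8. Cox, D., Little, J., Schenck, H.: Toric Varieties. AMS (2011)
9. Down, D., Meyn, S.P.: Piecewise linear test functions for stability and instability of queueing networks. Queueing Syst. 27 (1997)
10. Dupuis, P., Ellis, R.S.: The large deviation principle for a general class of queueing systems I. Trans. AMS 347 (1995)
11. Dupuis, P., Williams, R.J.: Lyapunov functions for semimartingale reflecting Brownian motions. Ann. Probab. 22 (1994)
12. Fayolle, G., Malyshev, V.A., Menshikov, M.V.: Topics in the Constructive Theory of Countable Markov Chains. Cambridge University Press (1995)
13. Gamarnik, D.: On deciding stability of constrained homogeneous random walks and queueing systems. Math. Oper. Res. 27 (2002)
14. Hajek, B.: Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14 (1982)
15. Kordabad, A.B., Majumdar, R., Motwani, H.J., Soudjani, S.: On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194 (2025)
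16. Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof rules for probabilistic termination. POPL (2025)
17. Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability. Springer (1993)
18. Rosier, L.: Homogeneous Lyapunov function for homogeneous continuous vector field. Syst. Control Lett. 19 (1992)
19. Takisaka, T., Oyabu, Y., Urabe, N., Hasuo, I.: Ranking and repulsing supermartingales for reachability in probabilistic programs. ATVA (2018)
20. Wang, J., Sun, Y., Fu, H., Chatterjee, K., Goharshady, A.K.: Quantitative analysis of assertion violations in probabilistic programs. PLDI (2021)
21. Xue, B.: Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973 (2026)

## A Proof of Lemma 3.1

By rescaling, we may assume $W=1$. By linearity it suffices to treat $\mathrm{Lip}(f)\le1$, and we may assume $\delta\le1$. We use induction on $n$, the case $n=0$ being trivial. Constants in $O(\cdot)$ depend only on $n$.

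For each nonempty $S\subseteq\{1,\dots,n\}$, apply the induction hypothesis with accuracy $\delta/2$ to the coordinates in the complement $\bar S$. Denote the resulting objects by $T^S$, $\Phi^S_q$ and $Y^S_z$, and let $R$ bound all $|Y^S_z|$. Summing (1) along the segment from $0$ to $z$ gives
$$|T^Sg(z)|\le2\,\mathrm{Lip}(g)\,(|z|+1).\tag{6}$$

### A.1 An averaging operator

Let $\alpha>0$ be small, and put
$$N=\max(B,R,2),\qquad H=N/\alpha,\qquad\Lambda=\alpha^{-2}.$$

*Smoothing.* For $y\in\mathbb R_{\ge0}^S$ and $z\in\mathbb R_{\ge0}^{\bar S}$, let $f_S(y,z)=\mathbb Ef(y+\xi,z)$, where $\xi$ is uniform on $[0,H]^S$. For $i\in S$, the derivative $\partial_if_S$ is an average of difference quotients of $f$ with step $H$. Hence
$$\partial_if_S\text{ is }(2/H)\text{-Lipschitz in }(y,z).\tag{7}$$
Put $g_y(z)=f_S(y,z)-f_S(y,0)$. Then $g_y(0)=0$ and $\mathrm{Lip}(g_y)\le1$. By (7),
$$\mathrm{Lip}(g_{y'}-g_y)\le2|y'-y|/H.\tag{8}$$

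*Splitting at a threshold.* Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. The weights
$$w_S(u)=\prod_{i\in S}\chi(u_i)\prod_{i\notin S}(1-\chi(u_i))$$
sum to 1 over all subsets $S$, and $w_\emptyset(u)=0$ when $|u|\ge2n$.

For $t>0$ put $s=\min(1,N/t)$. If $t\le N$, let $G_t=f$. If $t>N$, let
$$G_{t,S}(x)=\frac1sf_S(sx_S,0)+(T^Sg_{sx_S})(x_{\bar S}),\qquad G_t(x)=\sum_{S\ne\emptyset}w_S(x/t)\,G_{t,S}(x).$$

*Averaging the threshold.* Fix a smooth probability density $\varphi$ supported in $[\Lambda,2\Lambda]$, with $\sup\varphi=O(1/\Lambda)$ and $\int|\varphi'|=O(1/\Lambda)$. For $x\ne0$ put $\varphi_x(t)=\varphi(\log(|x|/t))/t$. This is a probability density in $t$. Define
$$Uf(x)=\int_0^\infty\varphi_x(t)\,G_t(x)\,dt,\qquad Uf(0)=0.$$
The operator $U$ is linear. The function $Uf$ is continuous and equals $f$ where $|x|\le Ne^\Lambda$.

*The random variables.* Put $Y_0=0$ and $s_0=1$. For $x\ne0$, draw $t$ from $\varphi_x$ and put $s_x=s$. If $t\le N$, put $Y_x=x$. Otherwise draw $S$ with probability $w_S(x/t)$, which gives $S\ne\emptyset$ when $\alpha$ is small. Then put
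$$Y_x=(sx_S+\xi,\ Y^S_{x_{\bar S}}),$$
with the two components independent.

For $i\in S$ we have $x_i\ge t$ and $sx_i\ge N\ge B$. Hence $Y_x\wedge B=x\wedge B$. We always have $s|x|\le Ne^{2\Lambda}$, so the points $Y_x$ and $s_xx$ are uniformly bounded. If $s<1$, then $s|x|\ge Ne^\Lambda\ge B$.

### A.2 Estimates

We show that $U$ satisfies (1) and (2) with accuracy $\delta/2+O(\alpha)$.

*Values.* Let $t>N$, and let $x'\in O$ be within distance 1 of a point $x$ with $w_S(x/t)>0$. Then $|x'_{\bar S}|=O(t)$. Using $H/s=t/\alpha$ and (6),
$$\bigl|G_{t,S}(x')-f(sx')/s\bigr|\le nH/s+|x'_{\bar S}|+2(|x'_{\bar S}|+1)=O(t/\alpha).\tag{9}$$
On the support of $\varphi_x$ we have $t\le e^{-\Lambda}|x|\le\alpha^2|x|$. So (9) gives (2) for $U$, with error $O(\alpha|x|)$.

*Increments for fixed $t$ and $S$.* Let $t>N$, $w_S(x/t)>0$, $|v|\le1$ and $x+v\in O$. Write
$$y=sx_S,\qquad z=x_{\bar S},\qquad z'=Y^S_z,\qquad p=\nabla_yf_S(y,0).$$
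The increment $G_{t,S}(x+v)-G_{t,S}(x)$ is the sum of the following three terms.

- By (7), $\frac1s[f_S(y+sv_S,0)-f_S(y,0)]=p\cdot v_S+O(1/H)$.
- By (6) and (8), $T^S(g_{y+sv_S}-g_y)(z+v_{\bar S})=O(st/H)=O(\alpha)$.
- By induction, $T^Sg_y(z+v_{\bar S})-T^Sg_y(z)$ is within $\delta/2$ of $\mathbb E[f_S(y,z'+v_{\bar S})-f_S(y,z')]$.

Since $|z'|\le R\le N$, (7) also gives
$$f_S(y+v_S,z'+v_{\bar S})-f_S(y,z'+v_{\bar S})=p\cdot v_S+O(\alpha).$$
Together these show
$$\bigl|G_{t,S}(x+v)-G_{t,S}(x)-\mathbb E[f(Y_x+v)-f(Y_x)\mid t,S]\bigr|\le\delta/2+O(\alpha).\tag{10}$$

*Increments of $Uf$.* If $|x|\le Ne^\Lambda-1$, then (1) holds for $U$ without error. Otherwise write $Uf(x+v)-Uf(x)=E_1+E_2+E_3$, where
$$\begin{aligned}
E_1&=\int_{t\le N}\varphi_x\,[f(x+v)-f(x)]\,dt+\int_{t>N}\varphi_x\sum_{S\ne\emptyset}w_S(\tfrac xt)\,[G_{t,S}(x+v)-G_{t,S}(x)]\,dt,\\
E_2&=\int_{t>N}\varphi_x\sum_{S\ne\emptyset}\bigl[w_S(\tfrac{x+v}t)-w_S(\tfrac xt)\bigr]\,G_{t,S}(x+v)\,dt,\\
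E_3&=\int(\varphi_{x+v}-\varphi_x)\,G_t(x+v)\,dt.
\end{aligned}$$
For every $t>N$ in the support of either density, both $|x|$ and $|x+v|$ are at least $te^\Lambda-1\ge2nt$. Thus $w_\emptyset$ vanishes at $x/t$ and at $(x+v)/t$.

By (10), $E_1$ is within $\delta/2+O(\alpha)$ of $\mathbb E[f(Y_x+v)-f(Y_x)]$.

In $E_2$ the differences of weights sum to zero, so we may subtract $f(s(x+v))/s$ from each $G_{t,S}(x+v)$. Each difference of weights is $O(1/t)$, so the sum over $S$ is $O(1/\alpha)$ by (9). It vanishes unless $t/2\le x_i\le3t$ for some $i$. This event has probability $O(1/\Lambda)$ under $\varphi_x$. Hence $E_2=O(1/(\alpha\Lambda))=O(\alpha)$.

In $E_3$ we have $\int|\varphi_{x+v}-\varphi_x|\,dt=O(1/(\Lambda|x|))$. By (9), $|G_t(x+v)|=O(|x|)$ on both supports. Hence $E_3=O(1/\Lambda)$.

Now fix $\alpha$ so that $U$ satisfies (1) and (2) with accuracy $2\delta/3$.

### A.3 Making the operator piecewise linear

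We use the standard (Kuhn) triangulation of a cubical grid. Each of its simplices has an edge in every coordinate direction. The partial derivatives of a linear interpolant are therefore difference quotients of the interpolated function.

**Claim.** *For every Lipschitz $f$ with $f(0)=0$ and every $\beta>0$, there is a PL function $\Phi$ with $\Phi(0)=0$ such that $\Phi-Uf$ changes by at most $\beta$ over any step of length at most 1.*

*Proof.* For $|x|>Ne^{2\Lambda}$, only thresholds $t>N$ contribute to $Uf(x)$. Expand $T^S$ and substitute $t=|x|e^{-r}$. This gives
$$Uf(x)=A(x)+\sum_{S,q}a_{S,q}(x)\,\Phi^S_q(x_{\bar S}),$$
where, with $\bar x=x/|x|$,
$$\begin{aligned}
A(x)&=\frac{|x|}N\int\varphi(r)\,e^{-r}\sum_{S\ne\emptyset}w_S(e^r\bar x)\,f_S(Ne^r\bar x_S,0)\,dr,\\
a_{S,q}(x)&=\int\varphi(r)\,w_S(e^r\bar x)\,g_{Ne^r\bar x_S}(q)\,dr.
\end{aligned}$$
These functions are $C^1$ on $O\setminus\{0\}$, and positively homogeneous of degrees 1 and 0 respectively.

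Collect the values $\Phi^S_q(x_{\bar S})$ in a vector $u(x)$. Scale it by a positive rational so that $\|u(x)\|_\infty\le|x|/n$, and scale the vector $a(x)$ of coefficients inversely. Put
$$\Psi(x,u)=A(x)+a(x)\cdot u,\qquad\Psi(0,0)=0.$$
This function is homogeneous of degree 1. It is $C^1$ away from the origin on the cone $\{x\ge0,\ \|u\|_\infty\le\|x\|_\infty\}$.

That cone is generated by the boxes $\{x_i=1,\ 0\le x\le1,\ \|u\|_\infty\le1\}$, for $i=1,\dots,n$. Interpolate $\Psi$ on a fine Kuhn triangulation of these boxes, and extend the interpolant homogeneously to a function $\Psi'$.

On a simplex in the $i$-th box, all partial derivatives of $\Psi'$ except the $i$-th are difference quotients of $\Psi$. As the mesh shrinks, they converge uniformly to those of $\Psi$. So does the $i$-th, because at a vertex $\omega$ we have $\omega_i=1$ and $\nabla\Psi'\cdot\omega=\Psi(\omega)=\nabla\Psi(\omega)\cdot\omega$. A further small perturbation makes the vertex values rational.

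Thus $\Psi'-\Psi$ has an arbitrarily small Lipschitz constant on the convex cone $\{x\ge0,\ \|u\|_\infty\le|x|/n\}$. Since $u$ is Lipschitz, the same holds for $\Psi'(x,u(x))-\Psi(x,u(x))$ on $O$. The function $\Psi'(x,u(x))$ is PL.

Finally, $Uf(x)-\Psi(x,u(x))$ is continuous, has compact support and vanishes at 0. It can therefore be approximated uniformly by a PL function vanishing at 0. Let $\Phi$ be the sum of the two PL functions. $\square$

Choose an integer $M$ such that $[0,M]^n$ contains all points $Y_x$, $Y_x+v$ and $s_xx$ that occur in (1) and (2). Let $\tilde f(x)$ be the Kuhn interpolant of $f$ on this box, with a small mesh $h=1/k$, evaluated at $x\wedge M$. Then $\mathrm{Lip}(\tilde f)\le1$ and $|\tilde f-f|\le nh$ on the box. Moreover,
$$\tilde f=\sum_{q\ne0}f(q)\,h_q,$$
where $q$ ranges over the grid points and the $h_q$ are fixed Lipschitz functions vanishing at 0.

Apply §A.2 to $\tilde f$, and then replace $\tilde f$ by $f$ inside the expectations. This costs at most $2nh$ in (1). It costs at most $nh(|x|+1)$ in (2), because $1/s_x\le|x|+1$.

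Let $\Phi_q$ be given by the Claim for $h_q$. Replacing $U\tilde f=\sum_qf(q)\,Uh_q$ by $Tf=\sum_qf(q)\,\Phi_q$ costs at most $\beta\sum_q|q|$ in (1), and at most that amount times $|x|+1$ in (2). Choosing first $h$ and then $\beta$ small completes the induction. $\square$

## B Proof of Proposition 3.2

We use two standard facts.

- A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane's theorem).
- Every finite fan of pointed rational cones has a *unimodular* refinement, in which each cone is generated by part of a basis of $\mathbb Z^d$ [8, Thm. 11.1.9].

Extend each $\eta(l,\cdot)$ to a Lipschitz function on $\mathbb R^d$. In this appendix, constants may depend on $\Gamma$ and $\eta$.

### B.1 Coordinates adapted to the guards

Let $a\cdot x\ge b$ range over the inequalities in the guards, in $I$ and in $C$. Choose an integer $B_0\ge1$ larger than every $|b|$. The hyperplanes $a\cdot x=0$ and the coordinate hyperplanes cut $\mathbb R^d$ into a fan. Let $\Sigma$ be a unimodular refinement of it. For each nonzero cone $\sigma\in\Sigma$, let $r_\sigma$ be the sum of its primitive generators.

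Every $x\in\mathbb R^d$ has a unique representation
$$x=\sum_\sigma m_\sigma(x)\,r_\sigma$$
in which $m(x)\ge0$ is supported on a chain of cones. To obtain it, write $x=\sum_jk_ju_j$ in the generators of its smallest cone, with $k_1\ge k_2\ge\cdots$, and regroup the sum as $\sum_j(k_j-k_{j+1})(u_1+\dots+u_j)$. The map $m$ is PL, and $x$ is integral if and only if $m(x)$ is.

Each form $a$ has a constant weak sign on each cone, and $a\cdot r_\sigma$ is an integer. This gives the following property.

(∗) If $a\cdot r_\sigma=0$, then $a$ vanishes on $\sigma$. Otherwise, whenever $m_\sigma(x)>0$, the number $a\cdot x$ has the sign of $a\cdot r_\sigma$ and $|a\cdot x|\ge m_\sigma(x)$.

Write $l\sim_\sigma l'$ if $\eta(l,\cdot)-\eta(l',\cdot)$ is bounded on $\sigma$. This is an equivalence relation, with classes $[l]_\sigma$. It has the following property.

(∗∗) If $(l',v)$ is a move at $(l,x)\in I$ and $m_\sigma(x)\ge B_0$, then $l\sim_\sigma l'$.

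Indeed, let $w\in\sigma\cap D^d$. By (∗), the point $x+w$ satisfies the same inequalities as $x$. So $(l,x+w)$ lies in $I$ and has the same move, and bounded differences bound $|\eta(l,x+w)-\eta(l',x+w+v)|$. By the Lipschitz property, $|\eta(l,w)-\eta(l',w)|$ is bounded independently of $w$. Every point of $\sigma$ lies within bounded distance of $\sigma\cap D^d$, which proves (∗∗).

### B.2 The embedding

Let $O=\mathbb R^n_{\ge0}$ have one coordinate for each location and one for each pair $(\sigma,[l]_\sigma)$. Define the injection
$$\iota(l,x)=e_l+\sum_\sigma m_\sigma(x)\,e_{(\sigma,[l]_\sigma)}.$$

*The certificate is Lipschitz in these coordinates.* Put $\Delta=|\iota(l,x)-\iota(l',x')|$. The point $x$ is a fixed linear image of $\iota(l,x)$, so $|x-x'|=O(\Delta)$. This settles the case $l=l'$.

If $l\ne l'$, then $\Delta\ge2$. Put
$$x^0=\sum_{\sigma:\ l\sim_\sigma l'}m_\sigma(x)\,r_\sigma.$$
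Every omitted coefficient is at most $\Delta$, so $|x-x^0|=O(\Delta)$. The point $x^0$ is 0 or lies in a cone $\sigma$ with $l\sim_\sigma l'$. Hence $|\eta(l,x^0)-\eta(l',x^0)|=O(1)$, and so $|\eta(l,x)-\eta(l',x')|=O(\Delta)$.

Thus $\eta=f\circ\iota$ for a Lipschitz function $f$ on $O$. If $D=\mathbb Z$, replace $f$ by the multilinear interpolant of its restriction to $\mathbb N^n$. Then $f(y)=\mathbb Ef(\lfloor y+\zeta\rfloor)$ for $\zeta$ uniform on $[0,1)^n$, and still $\eta=f\circ\iota$ on $I$.

*Moves become bounded steps.* There is a bound $W_0$ on $|m(x+v)-m(x)|$ over all moves. By (∗∗), a move can change the class at $\sigma$ only if $m_\sigma(x)<B_0$. So there is an integer $W\ge1$ that bounds $|\iota(l',x+v)-\iota(l,x)|$ for all moves at configurations in $I$. Fix an integer $B_1>\max(B_0,W_0,W)$.

*Large coordinates do not matter.* Let $(l,x)\in I$ and $y\wedge B_1=\iota(l,x)\wedge B_1$, with $y$ integral if $D=\mathbb Z$. The vector $y$ has the same support and the same location coordinates as $\iota(l,x)$. Hence $y=\iota(l,\hat x)$ for some $\hat x\in D^d$.

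The difference $k=m(\hat x)-m(x)$ is supported on cones whose two coefficients are both at least $B_1$. By (∗), $x$ and $\hat x$ satisfy the same inequalities. They therefore agree on membership in $I$ and $C$ and on the enabled commands.

Let $(l',v)$ be a move. Since $B_1>W_0$, the vector $m(x+v)+k$ is nonnegative and has the same support as $m(x+v)$. By uniqueness it equals $m(\hat x+v)$. By (∗∗), we have $l\sim_\sigma l'$ on the support of $k$. Therefore
$$\iota(l',\hat x+v)-\iota(l,\hat x)=\iota(l',x+v)-\iota(l,x).\tag{11}$$

### B.3 The new certificate

Let $K=\mathrm{Lip}(f)$ and $f_0=f-f(0)$, and let $\beta>0$ be a small rational. Choose an integer $B\ge B_1$ with
$$B>|\iota(c_{\rm init})|\qquad\text{and}\qquad(2|f(0)|+KnB_1)/B\le\beta.$$
Apply Lem. 3.1 with accuracy $\beta/(K+1)$. Round the finitely many coefficients of $f(0)+Tf_0$ to rationals, obtaining a PL function $f'$. Round finely enough that values at $p$ change by at most $\beta(|p|+1)$, and increments over steps of length at most $W$ change by at most $\beta$. Define the PL function
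$$\eta'(c)=f'(\iota(c))+3\beta\,(|\iota(c)|+1).$$

*Increments.* Let $(l,x)\in I$ and $p=\iota(l,x)$. Define $\hat x$ by $\iota(l,\hat x)=Y_p$ if $D=\mathbb R$. If $D=\mathbb Z$, define it by $\iota(l,\hat x)=\lfloor Y_p+\zeta\rfloor$, with $\zeta$ independent. Both are valid by §B.2. By (1) and (11), inequality (3) holds with error $(2+3W)\beta$. For $D=\mathbb Z$ this also uses the multilinearity of $f$ and the integrality of the step in (11).

*Initial value.* For $p=\iota(c_{\rm init})$ we have $|p|<B$, so $s_p=1$. By (2),
$$|\eta'(c_{\rm init})-\eta(c_{\rm init})|\le5\beta\,(|p|+1).$$

*Sign.* Let $c\in Z$ and $p=\iota(c)$. We show that every value $s$ of $s_p$ satisfies
$$f(0)+f_0(sp)/s\ge-\beta|p|.\tag{12}$$
If $s=1$, the left side is $\eta(c)\ge0$.

Otherwise $1\le1/s\le|p|/B$. Put $y=(sp)\vee(p\wedge B_1)$. Then $y\wedge B_1=p\wedge B_1$, so $f(y)\ge0$ by §B.2. For $D=\mathbb Z$, this follows by applying §B.2 to $\lfloor y+\zeta\rfloor$. Since $|y-sp|\le nB_1$, we get $f_0(sp)\ge-|f(0)|-KnB_1$. The choice of $B$ now gives (12).

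By (2), (12) and the rounding bound, $f'(p)\ge-3\beta(|p|+1)$. Hence $\eta'(c)\ge0$.

Neither $W$ nor $\iota(c_{\rm init})$ depends on $\beta$, so taking $\beta$ small proves the proposition. $\square$
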